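# Data-dependent priors are necessary for higher order probability matching in nonparametric inference on a mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a suitable data-dependent prior, the empirical likelihood gives posterior quantiles for a mean with coverage error $O(n^{-3/2})$. We show that a genuine prior on the unknown distribution cannot do this. We consider all priors on distributions with uniformly exponential tails, assume no smoothness, domination or consistency, and allow dependence on the sample size. Locally uniform coverage error $o(n^{-1})$ at two levels then forces the limiting prior to sit on the normal family and to be Student's prior $d\theta\,d\sigma/\sigma$ there. For a fixed prior, any one level other than $1/2$ suffices. For bounded observations with bounded densities, the best Bayesian rate is exactly $n^{-1}$.

**Contents**

1. Introduction
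2. A general class of nonparametric priors: posterior quantiles
3. Frequentist coverage
4. Implications
5. Comparison with data-dependent priors
6. Concluding remarks

## 1. Introduction

Probability matching priors make posterior quantiles behave like confidence limits, and their parametric theory is well developed [4, 10, 12, 18]. For the mean of an unknown distribution, Fang and Mukerjee [6] found that the usual empirical likelihood has no data-free matching prior, even with margin of error $o(n^{-1/2})$. Mukerjee [9] then showed that a prior involving the first four sample moments brings the error down to $O(n^{-3/2})$. He also discussed the charge of incoherence that such priors attract.

This leaves open whether the data-dependence is needed. It might merely compensate for the use of a substitute likelihood. A fully Bayesian analysis puts a prior on the whole distribution, and has infinitely many directions in which to tune it.

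The present paper shows that this freedom is not enough. Matching with margin $o(n^{-1})$ imposes two equations on an arbitrary prior (Theorem 1). Their only solution is the prior that yields Student's $t$ limits in the normal model (Theorem 2). For bounded data this gives a lower bound $c/n$ on the coverage error, which is attained, and which the limits of [9] beat (Theorem 3).

Matching conditions are usually derived by expanding the posterior under a smooth prior density. That is impossible here, because a nonparametric prior has no such density and its posterior may be inconsistent. We reverse the shrinkage argument ([4], Ch. 1; see also [15, 19]): the smooth weight is placed on the data, and the prior is left arbitrary. The main step shows that a Bayesian limit with nearly correct coverage must be second order efficient. It combines Bayes' theorem with the Neyman–Pearson argument in the integrated form of Pratt [14]. The conclusion resembles that of Pfanzagl [13], but no stochastic expansion of the limit is assumed.

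The closest earlier results are parametric. Welch and Peers [18] and Mukerjee and Dey [10] obtained matching equations for smooth prior densities, and these equations can fail to have a solution. The equations in Theorem 1 are their weak, infinite-dimensional counterparts. Fraser [7] argued from curvature that data-dependent priors are needed, and Wasserman [17] established such a need in certain mixture models. In the other direction, [5] and [11] construct priors that match at one prescribed level, for suitably defined credible sets.

Work on nonparametric and semiparametric posteriors has concentrated on sufficient conditions for coverage [3, 20], and expansions for Bayesian empirical likelihood are given in [21]. We know of no earlier lower bound of this kind for arbitrary nonparametric priors.

## 2. A general class of nonparametric priors: posterior quantiles

Let $X=(X_1,\dots,X_n)$ be a random sample from a distribution $P$ on the real line, with moments $\mu_j$, mean $\theta$ and variance $\sigma^2$. Put $\xi=(x-\theta)/\sigma$ and $\beta_j=\int\xi^j\,dP$. The sample moments are $\hat\mu_j$, and $\bar X$, $m_2$, $g_3$ are the sample mean, variance and skewness. Write $\phi$ and $\Phi$ for the standard normal density and distribution function.

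Fix $B>0$ and let
$$\mathcal M_B=\Big\{P:\int e^{|x|/B}\,dP\le2\Big\}.$$
This set is compact under weak convergence. Each moment is bounded and continuous on it. A *prior* is any Borel probability measure $\Pi_n$ on $\mathcal M_B$. This covers every prior on the distributions on a bounded interval, including Dirichlet processes, Pólya trees and Gaussian process priors. It also covers normal mixtures with parameters in a compact set.

Fix a level $\alpha=\Phi(z)\in(0,1)$. Let $q=q(X)$ be an $\alpha$-quantile of $\theta$ under any version of the posterior. It is bounded, because $\theta$ is. Its coverage error is
$$e_n(P)=\max\{|P^n(\theta\le q)-\alpha|,\ |P^n(\theta<q)-\alpha|\}.$$

A nonparametric procedure should keep its coverage under small smooth perturbations of $P$. Let $N_{n,d}(P)$ consist of those $P'\in\mathcal M_{2B}$ with
$$dP'/dP\propto\exp(\eta_1x+\dots+\eta_dx^d),\qquad|\eta|\le n^{-1/2}\log^2n .$$
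By the Cauchy–Schwarz inequality, $P'\in\mathcal M_{2B}$ whenever $P\in\mathcal M_B$ and $\int(dP'/dP)^2dP\le2$.

Matching will be required only locally. Let $r\ge2$, let $\Omega$ be any open subset of $\mathbb R^r$ on which $\mu_2>\mu_1^2$, and let $\mathcal U=\{P\in\mathcal M_B:(\mu_1,\dots,\mu_r)\in\Omega\}$. Define
$$\bar e_{n,d}(P)=\sup_{P'\in N_{n,d}(P)}e_n(P'),\qquad\mathcal E_{n,d}=\int_{\mathcal U}\bar e_{n,d}\,d\Pi_n,\tag{1}$$
using an upper integral if necessary. We say that the priors *match on $\mathcal U$ at level $\alpha$ with margin $o(n^{-s})$* if $\mathcal E_{n,d}=o(n^{-s})$ for every $d$. This is weaker than uniform matching over any class that contains these perturbations.

Throughout, $n$ may run through a subsequence. By compactness, we may and do assume that $\Pi_n$ converges weakly to a prior $\Pi$.

A *test function* is $f(P)=F(\mu_1,\dots,\mu_d)$, where $d\ge r$ and $F$ is smooth with compact support in $\Omega\times\mathbb R^{d-r}$. Put $\hat f=F(\hat\mu_1,\dots,\hat\mu_d)$.

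For a polynomial $b(x)$, define the derivation $\partial_b$ on smooth functions of the moments by $\partial_b\mu_j=\operatorname{cov}_P(x^j,b)$. It is differentiation along the exponential tilt in direction $b$. The operators $\partial_1=\partial_x$ and $\partial_2=\partial_{x^2}$ commute. Put
$$V=\partial_\xi=\sigma^{-1}\partial_1,\qquad T=\partial_{\xi^2}=\sigma^{-2}(\partial_2-2\theta\partial_1),\qquad W=T-\tfrac56\beta_3V.$$
Direct differentiation gives
$$V\sigma=\tfrac12\sigma\beta_3,\qquad V\beta_3=\beta_4-3-\tfrac32\beta_3^2,\qquad T\sigma=\tfrac12\sigma(\beta_4-1).\tag{2}$$
Since the moments are bounded on $\mathcal M_B$, the test functions are closed under these operators, and under multiplication by smooth functions of finitely many moments.

Finally, let $\psi(t)=1\{t<q\}+\omega1\{t=q\}-\alpha$. Here $\omega=\omega(X)\in[0,1]$ is chosen so that $\psi(\theta)$ has posterior mean zero. Then $|E_P\psi(\theta)|\le e_n(P)$, and for every bounded statistic $g$,
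$$\int E_P\{g(X)\psi(\theta)\}\,\Pi_n(dP)=0.\tag{3}$$
Apart from the boundedness of $q$, this identity is all that we use about the posterior.

## 3. Frequentist coverage

### 3.1. Calculation of frequentist coverage

Assume in this subsection that the priors match with margin $o(n^{-1/2})$.

For compact $K\subset\Omega$, let $\mathcal K=\{P\in\mathcal M_B:(\mu_1,\dots,\mu_r)\in K\}$ and $\langle g\rangle=\int_{\mathcal K}g\,d\Pi_n$. On $\mathcal K$, $\sigma$ is bounded away from zero. The symbols $O$ and $o$ are uniform over $\mathcal K$. We write $o_1(a_n)$ for a function of $P$ satisfying $\langle|\cdot|\rangle=o(a_n)$ for every $K$.

When a test function is present, $K$ contains a neighbourhood of the projection of the support of $F$. Markov's inequality with sixth moments then gives $P^n(\hat f\ne0)=O(n^{-3})$, uniformly for $P\notin\mathcal K$. So (3) can be restricted to $\mathcal K$, with error $O(n^{-2})$, for the statistics used below.

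**Step 1: a basic inequality.** Fix $P\in\mathcal K$, write $E=E_P$, and put
$$Z=\sqrt n(\bar X-\theta)/\sigma,\qquad Y=\sqrt n(q-\theta)/\sigma,\qquad Y^*=Z+z.$$
Let $\kappa(h)=\log Ee^{hZ}$, $L_h=e^{hZ-\kappa(h)}$ and $H=\log n$. For $|h|\le H$ and large $n$, $L_h$ is the likelihood ratio of a sample from a member of $N_{n,1}(P)$. That member has mean $\theta_h=\theta+\sigma\kappa'(h)/\sqrt n$, and we write $E_h$ for expectation under it. In this range,
$$\kappa''(0)=1,\qquad\kappa'''(0)=\beta_3/\sqrt n,\qquad\kappa^{(j)}(h)=O(n^{1-j/2})\quad(j\ge2).\tag{4}$$

Define $\psi_h=\psi(\theta_h)$ and $\psi_h^*=1\{Y^*>\kappa'(h)\}-\alpha$. Then
$$|E_h\psi_h|\le\bar e_{n,1},\qquad E_h\psi^*_h=O\Big(\frac{1+|h|}{\sqrt n}\Big),\qquad E_h(\hat f-f)^2=O\Big(\frac{1+h^2}n\Big),\tag{5}$$
where $f=f(P)$. The second bound follows from (4) and the Berry–Esseen theorem under the tilted law.

Let $J(u)=1\{u>0\}-\alpha$ and $\rho(u)=uJ(u)$, and put $D=|Y^*|\,|\psi_0-\psi_0^*|$. Since $-\alpha\le\psi_0\le1-\alpha$,
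$$Y\psi_0=\rho(Y),\qquad Y^*\psi_0=\rho(Y^*)-D.\tag{6}$$

Project $Y$ and $Y^*$ onto the interval $I=[\kappa'(-H),\kappa'(H)]$. This does not increase $\rho(Y)$. It decreases $\rho(Y^*)$ by at most $\varepsilon=|Y^*|1\{Y^*\notin I\}$, and $E\varepsilon=O(n^{-2})$ because $Ee^{6|Z|}$ is bounded. As $\rho'=J$, the substitution $u=\kappa'(h)$ gives
$$\rho(Y)-\rho(Y^*)\ge\int_{-H}^HJ(h)(\psi_h-\psi_h^*)\kappa''(h)\,dh-\varepsilon.\tag{7}$$

Let $\ell_h=\exp[h\{Y^*-\kappa'(h)\}]$. Checking the signs of $h$ and $Y^*-\kappa'(h)$ shows that
$$J(h)(\psi_h-\psi_h^*)(1-\ell_h)\ge0 .$$
Also $J(h)\kappa''(h)\ell_h=w_n(h)L_h$, where
$$w_n(h)=J(h)\kappa''(h)\exp\{\kappa(h)-h\kappa'(h)+hz\}.$$
Set $w_n=0$ outside $[-H,H]$. By (4), $|w_n(h)|\le Ce^{-h^2/4}$ and
$$w_n(h)\to w(h)=J(h)\phi(h-z)/\phi(z),\qquad\int w\,dh=0,\qquad\int hw\,dh=1.\tag{8}$$

Writing $1=\ell_h+(1-\ell_h)$ in (7) and using (6), we get
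$$(Y-Y^*)\psi_0\ge D+R+\int w_nL_h(\psi_h-\psi_h^*)\,dh-\varepsilon,$$
where
$$R=\int_{-H}^H|J(h)|\,|\psi_h-\psi_h^*|\min(1,|1-\ell_h|)\,\kappa''(h)\,dh\ge0 .$$

Now $\sigma(Y-Y^*)=\sqrt n(q-\bar X)-z\sigma$, and the first term on the right is a statistic. Multiply the last inequality by $\sigma\hat f$, with $F\ge0$, and apply (3) with $g=\hat f\sqrt n(q-\bar X)$. This yields
$$\langle\sigma E\{\hat f(D+R)\}\rangle\le-z\langle\sigma E(\hat f\psi_0)\rangle-\Big\langle\sigma\int w_nE_h\{\hat f(\psi_h-\psi_h^*)\}\,dh\Big\rangle+O(n^{-2}).\tag{9}$$

**Step 2: first order consequences.** By (5), the right side of (9) is $O(n^{-1/2})$. Take $F$ to be a function of the first $r$ moments that equals one near a given compact set. On the corresponding set of $P$, the factor $\hat f$ can be dropped with error $O(n^{-3/2}\log n)$. Hence $E(D+R)=o_1(1)$. We claim that
$$E|\psi_0-\psi_0^*|=o_1(1),\qquad\int(1+|h|)\,|w_n|\,\{E_h|\psi_h-\psi_h^*|\}^{1/2}dh=o_1(1).\tag{10}$$

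For $\delta>0$, the Berry–Esseen theorem gives $E|\psi_0-\psi^*_0|\le ED/\delta+C(\delta+n^{-1/2})$. This proves the first assertion.

For the second, fix $H_0$ and treat separately the cases $|h|<\delta$ and $|Y^*-\kappa'(h)|<\delta$. Then
$$\int_{-H_0}^{H_0}E|\psi_h-\psi^*_h|\,dh\le C_\delta ER+2\delta+CH_0(\delta+n^{-1/2}),$$
so the left side is $o_1(1)$. Since $EL_h^2$ is bounded for $|h|\le H_0$, the Cauchy–Schwarz inequality lets us pass to $E_h$. The Gaussian bound on $w_n$ handles $|h|>H_0$. This proves (10).

Next write $\sqrt n(\hat\mu_j-\mu_j)=c_jZ+S_j$, where
$$c_j=\operatorname{cov}_P(x^j,\xi),\qquad S_j=n^{-1/2}\sum_is_j(X_i),\qquad s_j=x^j-\mu_j-c_j\xi .$$
Let $F_j$ and $F_{ij}$ denote partial derivatives at the moments of $P$, so that $Vf=\sum F_jc_j$. Taylor's theorem gives
$$\begin{aligned}E(\hat f\psi_0)={}&fE\psi_0+n^{-1/2}\Big\{Vf\,E(Z\psi_0)+\sum_jF_jE(S_j\psi_0)\Big\}\\&+\frac1{2n}\sum_{i,j}F_{ij}E\{(c_iZ+S_i)(c_jZ+S_j)\psi_0\}+O(n^{-3/2}).\end{aligned}\tag{11}$$

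The vector $(Z,S)$ has bounded moments of all orders, and $S$ is uncorrelated with $Z$. Along any sequence in $\mathcal K$, its limit laws are therefore Gaussian, with $S$ independent of $Z$. By (10), we may replace $\psi_0$ by $\psi_0^*$ in the following expectations, and so
$$\begin{gathered}E(Z\psi_0)=\phi(z)+o_1(1),\qquad E(Z^2\psi_0)=-z\phi(z)+o_1(1),\\E(S_j\psi_0),\ \ E(ZS_j\psi_0),\ \ E(S_iS_j\psi_0)=o_1(1).\end{gathered}\tag{12}$$
In particular,
$$E(\hat f\psi_0)=n^{-1/2}\phi(z)Vf+o_1(n^{-1/2}).\tag{13}$$
Applying (3) with $g=\hat f$ and letting $n\to\infty$, we obtain
$$\int Vf\,d\Pi=0\quad\text{for every test function }f.\tag{14}$$

**Step 3: two expansions.** The prior may charge lattice distributions, so we need expansions that hold without Cramér's condition. We show that
$$E\rho(Y^*)=\phi(z)\Big(1-\frac{\beta_3z}{6\sqrt n}\Big)+o(n^{-1/2}),\tag{15}$$
$$\int w_nE_h\psi_h^*\,dh=-\frac{\beta_3z\phi(z)}{2\sqrt n}+o(n^{-1/2}).\tag{16}$$

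Let $p_n(x)=\phi(x)\{1+\beta_3(x^3-3x)/(6\sqrt n)\}$. If $g$ and its first six derivatives are bounded by $Ce^{C|x|}$, then
$$Eg(Z)=\int gp_n\,dx+O(n^{-1}).\tag{17}$$
To see this, replace the summands of $Z$ one at a time by normal variables and expand to fourth order. With $N$ standard normal,
$$Eg(Z)-Eg(N)=\tfrac16\beta_3n^{-3/2}\sum_iEg'''(Z^{(i)})+O(n^{-1}),$$
where $Z^{(i)}$ is the $i$th hybrid sum with its $i$th term omitted. The same replacement gives $Eg'''(Z^{(i)})=Eg'''(N)+O(n^{-1/2})$. All remainders are controlled by the uniformly bounded exponential moments of the hybrid sums. This proves (17).

For (15), smooth $\rho$ on $[-\delta,\delta]$. The change has total variation $O(\delta)$. By the Berry–Esseen theorem, it therefore alters the difference between the two sides of (17) by $O(\delta n^{-1/2})$. Two integrations by parts give
$$\int\rho(x+z)p_n(x)\,dx=\phi(z)\{1-\beta_3z/(6\sqrt n)\}.$$
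Letting $\delta\to0$ proves (15).

For (16), let $b$ be smooth with compact support. By (4), the functions
$$g_n(x)=\int b(h)e^{hx-\kappa(h)}1\{\kappa'(h)<x+z\}\,dh$$
satisfy the conditions for (17) uniformly. On the support of $b$, the substitution $x=h+y$ gives
$$\int_{\kappa'(h)-z}^\infty e^{hx-\kappa(h)}p_n(x)\,dx=\alpha+\frac{\beta_3\phi(z)}{\sqrt n}\Big(\frac{z^2-1}6-\frac{zh}2\Big)+O(n^{-1}).$$
Hence
$$\sqrt n\int b\,E_h\psi^*_h\,dh=\beta_3\phi(z)\int b(h)\Big(\frac{z^2-1}6-\frac{zh}2\Big)dh+o(1).$$
By (5), $\sqrt nE_h\psi_h^*=O(1+|h|)$. Also $w_n\to w$ in $L^1((1+|h|)dh)$, uniformly over $\mathcal K$, and functions such as $b$ are dense in that space. So (16) follows from (8).

**Step 4: second order efficiency.** Return to (9). By (5) and (10), replacing $\hat f$ by $f$ in its last integral costs $o(n^{-1/2})$. The term involving $E_h\psi_h$ is $o(n^{-1/2})$ by assumption. By (13), (16) and (2), the right side of (9) is thus
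$$-\frac{z\phi(z)}{\sqrt n}\Big\langle\sigma Vf+\tfrac12\sigma\beta_3f\Big\rangle+o(n^{-1/2})=-\frac{z\phi(z)}{\sqrt n}\int V(\sigma f)\,d\Pi_n+o(n^{-1/2}).$$
The last integral tends to zero by (14). Choosing $F$ as in Step 2, we conclude that $ED=o_1(n^{-1/2})$.

By (6), $E(Z\psi_0)=E\rho(Y^*)-ED-zE\psi_0$. Therefore (15) gives
$$E(Z\psi_0)=\phi(z)\Big(1-\frac{\beta_3z}{6\sqrt n}\Big)+o_1(n^{-1/2}).\tag{18}$$

### 3.2. Probability matching conditions

Now assume that the margin is $o(n^{-1})$. We first show that
$$E(S_j\psi_0)=o_1(n^{-1/2}).\tag{19}$$

Since $s_1=0$, let $j\ge2$. For small $t>0$, tilt $P$ by $e^b$, where
$$b=ts_j-t^2x^{2j}+\tau\xi,\qquad|\tau|\le C_1t^2 .$$
This polynomial is bounded above, uniformly, so $|e^b-1-b|\le Cb^2$. Since $s_j$ is orthogonal to $\xi$, we get $\int\xi e^b\,dP=\tau+O(t^2)$. For small $t$, the constant in this remainder does not depend on $C_1$. If $C_1$ is large, some such $\tau$ therefore makes the integral vanish.

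The resulting distribution $P'$ has the same mean as $P$. Its density relative to $P$ is $1+ts_j+u$, with $\int u\,dP=0$ and $\int u^2dP=O(t^4)$.

Take $t=h/\sqrt n$ with $0<h\le1$. Then $P'\in N_{n,2j}(P)$ for large $n$. Put $\chi=\int(ts_j+u)^2dP=O(h^2/n)$. Expanding the product into orthogonal terms shows that the likelihood ratio of the sample differs from $1+hS_j$ by a variable with second moment
$$n\int u^2dP+(1+\chi)^n-1-n\chi=O(h^4).$$
As $\psi_0$ is the same function of the data under $P$ and $P'$,
$$|E(S_j\psi_0)|\le2\bar e_{n,2j}/h+Ch .$$
Integrating and choosing $h=\mathcal E_{n,2j}^{1/2}+n^{-1}$ proves (19).

Next, $Vc_j=\operatorname{cov}_P(x^j,\xi^2)-\frac12\beta_3c_j$, and so
$$\sum_{i,j}F_{ij}c_ic_j=V^2f-Tf+\tfrac12\beta_3Vf .$$
Substituting this, (12), (18) and (19) in (11) gives
$$E(\hat f\psi_0)=\frac{\phi(z)}{\sqrt n}Vf+\frac{z\phi(z)}{2n}(Wf-V^2f)+o_1(n^{-1}).$$
By (3),
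$$\int Vf\,d\Pi_n+\frac z{2\sqrt n}\int(Wf-V^2f)\,d\Pi_n=o(n^{-1/2}).\tag{20}$$

If (20) holds for two values of $z$, subtraction removes the first integral. If $\Pi_n=\Pi$, that integral vanishes by (14), and one value $z\ne0$ is enough. In either case $\int(Wf-V^2f)\,d\Pi=0$. Applying (14) to $Vf$, we obtain
$$\int Wf\,d\Pi=0\quad\text{for every test function }f.\tag{21}$$
We have proved the following.

**Theorem 1.** *Let $\Pi_n$ be priors on $\mathcal M_B$ converging weakly to $\Pi$.*

*(a) If they match on $\mathcal U$ with margin $o(n^{-1/2})$ at one level, then (14) holds.*

*(b) Suppose they match on $\mathcal U$ with margin $o(n^{-1})$, either at two distinct levels, or at one level $\alpha\ne\frac12$ with $\Pi_n=\Pi$ for all $n$. Then (14) and (21) both hold.*

## 4. Implications

We now solve (14) and (21). Put $d\nu=d\Pi/\sigma$ on $\mathcal U$, and let $k_j$ denote the cumulants of $P$.

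Equation (14) says that $\partial_1$ can be integrated by parts against $\nu$. Apply (21) to $\sigma f$. By (2), (14) and $\partial_1\theta=\sigma^2$,
$$\int\sigma Tf\,d\Pi=\int(\partial_2f+2\sigma^2f)\,d\nu,\qquad\int\beta_3V(\sigma f)\,d\Pi=-\int\sigma^2fV\beta_3\,d\nu .$$
The two conditions thus become
$$\int\partial_1f\,d\nu=0,\qquad\int\partial_2f\,d\nu=-\int Gf\,d\nu,\tag{22}$$
where
$$G=\sigma^2\Big(\frac43\beta_4-\frac54\beta_3^2-1\Big)=\frac{4k_4}{3k_2}+3k_2-\frac{5k_3^2}{4k_2^2}.$$

Since $\partial_1$ and $\partial_2$ commute,
$$0=\int\partial_1\partial_2f\,d\nu=-\int G\,\partial_1f\,d\nu=\int f\,\partial_1G\,d\nu .$$
Replacing $f$ by $f^2\partial_1G$ shows that $\partial_1G=0$ almost everywhere on $\mathcal U$.

If a smooth function $a$ of the moments vanishes almost everywhere, then so do $\partial_1a$ and $\partial_2a$, as one sees by applying (22) to $fa$. Hence, for almost every $P\in\mathcal U$,
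$$\partial_1^mG=0\quad\text{and}\quad\partial_1^m\partial_2G=0\qquad\text{for all }m\ge1 .$$
Fix such a $P$, and consider its tilts by $e^{tx}$ for $|t|<1/B$. Their moments are analytic in $t$. So both $G$ and $\partial_2G$ are constant along this curve.

Let $v(t)$ be the variance along the curve, so that $k_j=v^{(j-2)}$. If $v$ is constant, $P$ is normal. Otherwise take an interval on which $v'\ne0$, and write $v'^2=U(v)$ there. Then
$$k_3^2=U,\qquad k_4=\tfrac12U',\qquad k_3k_5=\tfrac12UU'',\qquad k_6=\tfrac12UU'''+\tfrac14U'U''.$$
The constancy of $G$ is the linear equation $2U'/(3v)+3v-5U/(4v^2)=G$. Its solutions are
$$U=Av^{15/8}+12Gv^2-4v^3,\tag{23}$$
with $A$ constant.

To use the constancy of $\partial_2G$, note that $\partial_2k_j=\partial_1^j(k_2+k_1^2)$. Hence $\partial_2-2\theta\partial_1$ maps $k_2$, $k_3$ and $k_4$ to
$$k_4+2k_2^2,\qquad k_5+6k_2k_3,\qquad k_6+8k_2k_4+6k_3^2,$$
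respectively. As $\partial_1G=0$ along the curve, the chain rule gives
$$\partial_2G=\Big\{\frac{2UU'''+U'U''}{3v}-\frac{5UU''}{4v^2}-\frac{U'^2}{3v^2}+\frac{5UU'}{4v^3}\Big\}+\frac{11}2U'-\frac{2U}v+6v^2 .$$
For $U=v^p$, the expression in braces equals $p(p-2)(p-\frac{23}{12})v^{2p-4}$. Substituting (23), we find that $\partial_2G$ is $\frac5{512}A^2v^{-1/4}$ plus a linear combination of $v^{-1/8}$, $1$, $v^{7/8}$, $v$ and $v^2$. It is constant, so $A=0$.

Now (23) gives $k_3^2-k_2k_4=2k_2^3$ on the interval, and hence at $t=0$ by analyticity. This says that
$$\int(\xi^2-\beta_3\xi-1)^2dP=\beta_4-\beta_3^2-1=0 .$$
So $P$ is a two-point distribution. We have shown that $\Pi$, restricted to $\mathcal U$, is carried by the normal and the two-point distributions.

The quantity $\beta_4-\beta_3^2-1$ equals 2 for the former and 0 for the latter. Let $f\ge0$ be a test function supported where this quantity is less than 1. At a two-point distribution, $\xi^2=1+\beta_3\xi$ almost surely, so $W=\frac16\beta_3V$. By (21), (14) and (2),
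$$0=\int\beta_3Vf\,d\Pi=-\int fV\beta_3\,d\Pi=\int f\,(2+\tfrac12\beta_3^2)\,d\Pi .$$
Thus the two-point distributions in $\mathcal U$ carry no mass.

On the normal family, $V=\sigma\,\partial/\partial\theta$ and $W=\sigma\,\partial/\partial\sigma$. Equations (14) and (21) then say that the measure $\sigma\,d\Pi$ has zero distributional gradient in $(\theta,\sigma)$. This proves our main result.

**Theorem 2.** *Under the hypotheses of Theorem 1(b), the restriction of $\Pi$ to $\mathcal U$ is carried by the normal distributions. On each connected component of the set of $(\theta,\sigma)$ for which the first $r$ normal moments lie in $\Omega$, it is a constant multiple, possibly zero, of $d\theta\,d\sigma/\sigma$.*

**Corollary.** *Let $\Pi$ be a fixed prior on $\mathcal M_B$ that gives positive probability to the non-normal members of $\mathcal U$. For every $\alpha\ne\frac12$ there is a $d$ with $\liminf_n n\,\mathcal E_{n,d}>0$.*

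Indeed, $\mathcal E_{n,d}$ increases with $d$. If every such lower limit were zero, a diagonal subsequence would match with margin $o(n^{-1})$, contradicting Theorem 2. The corollary applies to every prior on the distributions on a bounded interval, in every region $\mathcal U$ that it charges.

## 5. Comparison with data-dependent priors

We now compare the two kinds of prior under one criterion. Let $\mathcal D_M\subset\mathcal M_2$ be the class of distributions on $[0,1]$ with density at most $M$. Take $r=3$, and let $\Omega$ have closure inside the interior of the moment space of $[0,1]$. Fix a compact $K\subset\Omega$ with nonempty interior, and two distinct levels. For a pair of upper limits at these levels, let $\Delta_n$ be the supremum of $e_n(P)$ over both levels and all $P\in\mathcal D_{2M}\cap\mathcal U$.

*The data-dependent limits.* We use two results of [9] (Sections 4–6), for absolutely continuous $P$ with sufficiently many moments. First, the limit
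$$\bar X+(m_2/n)^{1/2}\{z+\tfrac16n^{-1/2}g_3(2z^2+1)\}\tag{24}$$
has coverage error $O(n^{-1})$. Second, the empirical likelihood posterior quantile under the prior (34) of [9], expanded as in (9) of that paper, has coverage error $O(n^{-3/2})$.

Both statements are Edgeworth expansions for smooth functions of the first four sample moments [1]. The remainder bounds ([2], Theorem 20.1 and its proof) depend on $P$ only through moments, the smallest eigenvalue of the covariance matrix of $(x,\dots,x^4)$, and
$$\sup_{|t|\ge1}\Big|\int e^{i(t_1x+\dots+t_4x^4)}dP\Big| .$$
On $\mathcal D_{2M}$ the eigenvalue is bounded below, by compactness. The supremum is bounded away from one. This is because the subset of $[0,1]$ on which such a polynomial is within $\epsilon$ of a given value modulo $2\pi$ has Lebesgue measure tending to zero with $\epsilon$, uniformly in $|t|\ge1$. So both error bounds are uniform on $\mathcal D_{2M}$, and locally uniform in $z$.

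*The lower bound.* Fix $\delta>0$. Suppose that, along a subsequence, priors $\Pi_n$ on $\mathcal D_M$ satisfy $\Pi_n(\mathcal K)\ge\delta$ and $n\Delta_n\to0$. Choose an open set $\Omega'\supset K$ with compact closure in $\Omega$, and let $\mathcal U'$ correspond to it.

For each $d$ and all large $n$, we have $N_{n,d}(P)\subset\mathcal D_{2M}\cap\mathcal U$ for every $P\in\mathcal D_M\cap\mathcal U'$. The priors therefore match on $\mathcal U'$ with margin $o(n^{-1})$. Any weak limit gives mass at least $\delta$ to the closed set $\mathcal K$, and gives no mass to the normal distributions. This contradicts Theorem 2.

*Attainment.* We use the parametric prior of Peers [12] and Tibshirani [16], conditionally on the rest of the distribution. Let $K_1$ be a compact subset of the interior of the moment space that contains a neighbourhood of $\overline\Omega$. Draw $Q$ from any prior on densities lying between two fixed positive constants. Given $Q$, let $P$ be its tilt by $\exp(\eta_1x+\eta_2x^2+\eta_3x^3)$, where $\eta$ has density proportional to
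$$\sigma(P)\,1\{(\mu_1,\mu_2,\mu_3)\in K_1\}.$$
These $\eta$ are bounded uniformly in $Q$. So the prior is carried by $\mathcal D_M$ for large $M$, and it charges $\mathcal K$.

Given $Q$, the model is an exponential family, regular uniformly in $Q$, and the fitted distribution has the same first three moments as the sample. Let $y=(n/m_2)^{1/2}(\theta-\bar X)$. Suppose the first three sample moments lie in a compact neighbourhood of $\overline\Omega$ interior to $K_1$. For $P\in\mathcal U$ this has probability $1-O(n^{-3})$. Laplace's method ([8]; [4], Ch. 2) then gives the conditional posterior density of $y$ as
$$\phi(y)\{1+n^{-1/2}(R_1y+R_3y^3)\},$$
with uniform error $O(n^{-1})$ in $L^1$ with any polynomial weight.

To identify $R_1$ and $R_3$, write $E^*$ for the conditional posterior expectation and integrate by parts in $\eta_1$. For polynomial $g$, up to exponentially small terms,
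$$E^*\{yg(y)\}=E^*\Big\{g'(y)\frac{\sigma^2}{m_2}+\frac{g(y)\,\sigma\beta_3}{2(nm_2)^{1/2}}\Big\}.$$
The leading normal approximation gives $E^*\{y(\sigma^2/m_2-1)\}=n^{-1/2}g_3+O(n^{-1})$. Taking $g=1$ and $g=y^2$, we get
$$E^*y=\tfrac12n^{-1/2}g_3+O(n^{-1}),\qquad E^*y^3=\tfrac72n^{-1/2}g_3+O(n^{-1}).$$
So we may take $R_1=-\frac12g_3$ and $R_3=\frac13g_3$.

These values do not depend on $Q$, so the same expansion holds after averaging over $Q$. The posterior quantile is therefore within $O(n^{-3/2})$ of (24), and its coverage error is $O(n^{-1})$. Together, these three arguments give the following.

**Theorem 3.** *For all sufficiently large $M$ and small $\delta>0$, there are constants $0<c<C$ such that, for all large $n$,*
$$\frac cn\le\inf_{\Pi}\Delta_n\le\frac Cn .$$
*Here the limits are posterior quantiles, and the infimum is over all priors on $\mathcal D_M$ with $\Pi(\mathcal K)\ge\delta$. The data-dependent limits of [9] satisfy $\Delta_n=O(n^{-3/2})$.*

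## 6. Concluding remarks

Equation (22) explains why data-dependence helps. A genuine prior must supply logarithmic derivatives $0$ and $G$ in two commuting directions. The obstruction to doing so is
$$\partial_1G=\frac{4k_5}{3k_2}-\frac{23k_3k_4}{6k_2^2}+3k_3+\frac{5k_3^3}{2k_2^3}.$$
It involves the fifth cumulant, which does not appear in the coverage expansion to order $n^{-1}$. A data-dependent prior chooses its slope and curvature separately for each sample, and faces no such compatibility condition.

The proofs of Theorems 1 and 2 never use that $q$ depends on the data only through the values being averaged. They apply unchanged to $\theta=\int g\,dP$ on any standard Borel sample space. One replaces $x$ by $g(x)$, and takes $\Pi$ to be the limiting prior for the distribution of $g(X_1)$.

The results concern proper priors, uniformly exponential tails, one-sided limits and locally uniform matching. The constant $c$ comes from a compactness argument and is not explicit. For priors that depend on $n$, our argument needs two levels, because at a single level the two integrals in (20) can cancel. It would be useful to find the sharp constant, and to determine the corresponding barrier for two-sided and highest posterior density regions.
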